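# How Many Information Sources Does a Robust Decision Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with finitely many states and actions knows each of several information sources but not their correlation, and maximizes her worst-case payoff. We attach to every decision problem a finite menu of decompositions that does not depend on the sources. For any sources, some item of the menu yields a robustly optimal strategy, and every item is the only optimal one for some sources. The number of sources that the problem can require is exactly the size of its largest item. This number never exceeds the best known bound, the number of nondegenerate extremal beliefs, and it can be strictly smaller. Its maximum over problems with $d\ge2$ states and $n$ actions is $\binom{n+\lfloor d/2\rfloor}{n}+\binom{n+\lfloor (d-1)/2\rfloor}{n}-d-1$. We also characterize the problems in which one source always suffices, and those in which one decomposition serves all sources.

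## 1 Introduction

A physician must decide whether to prescribe an antibiotic for a fever that is caused by a bacterium or by one of two viruses. Many tests are available. Each has been validated separately, but nobody has studied how their errors are related. She could follow the best test. She could also split the diagnosis into two questions, one for each virus, and take each question to a different test. If she wants the best guarantee against unknown correlation, are there other plans she should consider? How many tests could she ever need?

De Oliveira, Ishii, and Lin [2021] answer such questions when there are two states. Their main theorem splits a problem with $n$ undominated actions into $n-1$ binary choices and gives each choice to its best source. The split is canonical, in that it does not depend on the sources. With more states they show that an optimal decomposition still exists, but that it may change with the sources. The latest version of their paper [2026] characterizes the value by concavification and shows that $N$ sources suffice, where $N$ is the number of nondegenerate extremal beliefs of the decision problem.

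Our main result extends the canonical decomposition to any finite number of states. In place of one decomposition there is a finite *menu*, defined by three conditions on the decision problem alone. Whatever the sources, the agent can do no better than to take the best item of the menu and give each of its subproblems to one source. No item can be removed: for an item with $k$ subproblems we construct $k$ sources, all of them indispensable, at which it is the only optimal item. This determines the number of sources needed in every finite decision problem. The number is at most $N$, and we give problems with arbitrarily large $N$ in which it is $2N/3$. The physician's menu consists of just the two plans above.

The menu also shows how far the two-state theorems reach. Apart from problems with a dominant action, one source always suffices only when the task amounts to naming a state that will not occur. We likewise characterize the problems whose menu has a single item. With three or more states, a unique best action in each state, and no dominant action, the menu always has several items.

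Finally, we find the largest number of sources that a problem with $d$ states and $n$ actions can require. The familiar $n-1$ for two states becomes $2n-2$ for three and $(n-1)(n+6)/2$ for four. For fixed $d$ it is of order $n^{\lfloor d/2\rfloor}$, and for two actions it is $\lfloor d^2/4\rfloor$.

## 2 Related Literature

The model, and the idea of solving it by decomposition, are due to de Oliveira, Ishii, and Lin [2021]. The reduction to extremal beliefs and the bound $N$ are from their 2026 version, which is the closest work to ours. Sections 3 and 4 restate their tools in the form we need. To our knowledge, the menu, its minimality, the exact source counts, and the characterizations in Section 6 are new, except that the sufficiency of one source when $N=1$ follows from their bound.

Robustness to unknown correlation is studied in screening by Carroll [2017], and in aggregation by Arieli, Babichenko, and Smorodinsky [2018] and Arieli, Babichenko, Talgam-Cohen, and Zabarnyi [2023]. Wang [2026] compares sets of sources when only one source may be consulted. The two-state argument relies on suprema in the Blackwell order, which need not exist with more states (Bertschinger and Rauh [2014]). Whitmeyer [2022] and de Lara [2025] use polyhedral subdivisions and sums of decision problems to compare values of information.

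Our geometric tools are classical. Lemma 3 adapts the theory of Minkowski summands (Shephard [1963], Meyer [1974]), and our indecomposable problems correspond to rays of the secondary fan of Gelfand, Kapranov, and Zelevinsky [1994]. The propagation argument in Lemma 5 follows the indecomposability criteria of Shephard [1963] and Kallay [1982]. Building payoff matrices from polars of cyclic polytopes is an idea of von Stengel [1999].

## 3 Model

There is a finite set $\Theta$ of $d\ge2$ states, with a full-support prior. A decision problem $(A,u)$ has a finite action set $A$ and a prior-weighted utility $u:\Theta\times A\to\mathbb R$. A source is an experiment $P:\Theta\to\Delta Y$ with $Y$ finite. We identify a signal $y$ with its likelihood vector $P(y|\cdot)\in\mathbb R^\Theta_+$. A source is then a finite list of nonnegative vectors that add up to the all-ones vector $\mathbf 1$. Multiples of the unit vectors $e_\theta$ are signals that reveal the state.

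Let $\mathcal P(P_1,\dots,P_m)$ be the set of joint experiments on $\mathbf Y=Y_1\times\dots\times Y_m$ with marginals $P_1,\dots,P_m$. The agent's value is

$$V(P_1,\dots,P_m)=\max_{\sigma:\mathbf Y\to\Delta A}\ \min_{P\in\mathcal P(P_1,\dots,P_m)}\ \sum_{\theta,\mathbf y}P(\mathbf y|\theta)\,u(\theta,\sigma(\mathbf y)),$$

and a maximizer is *robustly optimal*. The empty collection of sources is treated as the uninformative experiment. Adding a source never lowers the value, since it can be ignored.

**Definition 1.** The *source number* $s(A,u)$ is the least $k$ such that every finite collection of sources has a subcollection of at most $k$ sources with the same value.

### 3.1 Loss functions

It is convenient to measure payoffs against full information. Let

$$\ell_a(\theta)=\max_b u(\theta,b)-u(\theta,a),\qquad L(x)=\min_a \ell_a\cdot x\quad(x\in\mathbb R_+^\Theta),$$

and let $W=\sum_\theta\max_a u(\theta,a)-V$ be the *robust loss*. If $L=0$, some action is dominant and $s(A,u)=0$. **We assume from now on that $L\neq0$.**

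More generally, a *loss function* is a function $F$ on $\mathbb R^\Theta_+$ that is a minimum of finitely many linear forms and vanishes at every $e_\theta$. It is nonnegative, nondecreasing, positively homogeneous, and superadditive. Every loss function arises from a decision problem, with one action for each form. The loss from using a single source is

$$F(P)=\sum_yF(P(y|\cdot)).$$

Composing decision problems, that is, choosing an action in each and adding the payoffs, adds their loss functions. If $F=G+G'$ with $G,G'$ loss functions, we call $G$ a *summand* of $F$. Since $G$ and $G'$ are concave, both are affine on any convex set on which $F$ is.

### 3.2 Extremal beliefs

A nonzero vector $x\geq 0$ stands for the posterior it induces, so proportional vectors are the same belief. A split $x=\sum_ix_i$ into finitely many nonnegative vectors is *neutral* for $F$ if $F(x)=\sum_iF(x_i)$. Such a split is information of no value.

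**Definition 2.** A belief $x$ with at least two positive coordinates is *extremal* for $F$ if every neutral split of $x$ consists of multiples of $x$. The set of these beliefs is $E(F)$.

These are the beliefs at which the graph of the interim value function has a vertex, with the degenerate beliefs left out.

**Lemma 1.** *Let $F$ be a loss function.*

*(a) $E(F)$ is finite, $F$ is positive on it, and every $x$ has a neutral split into multiples of extremal beliefs and unit vectors.*

*(b) If $G$ is a summand of $F$, then $E(G)\subseteq E(F)$.*

*Proof.* See Appendix A.1. □

By part (a) and superadditivity, two loss functions are equal if they agree on a set containing the extremal beliefs of both.

Write $E=E(L)$ and $N=|E|$, and scale each $r\in E$ so that $L(r)=1$. Let $\mathcal C$ be the set of loss functions $F$ with $E(F)\subseteq E$. For $x\geq0$ and $f\in\mathbb R^E_+$, define

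$$K(x)=\Big\{t\in\mathbb R^E_+:\sum_rt_r\,r\le x\Big\},\qquad L_f(x)=\max_{t\in K(x)}f\cdot t .$$

Let $f^{-r}$ be $f$ with its $r$th coordinate set to zero.

**Lemma 2.**

*(a) $L_f\in\mathcal C$, and $L_f(r)=\max\{f_r,L_{f^{-r}}(r)\}$ for $r\in E$. Every loss function that is at least $f$ on $E$ is at least $L_f$ everywhere.*

*(b) If $F\in\mathcal C$ and $f=F|_E$, then $F=L_f$. Moreover, $r\in E$ is extremal for $F$ if and only if $L_{f^{-r}}(r)<f_r$.*

*Proof.* See Appendix A.2. □

The simplest members of $\mathcal C$ are the *exclusion problems*

$$g_r(x)=\min_{\theta:\,r_\theta>0}x_\theta/r_\theta .$$

Here the agent names a state $\theta$ in the support of $r$ and loses $1/r_\theta$ if it occurs. Splitting $x$ into $g_r(x)r$ and multiples of unit vectors is neutral, so $E(g_r)=\{r\}$. Any loss function whose only extremal belief is $r$ is therefore a multiple of $g_r$.

## 4 Nature's Problem

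Nature can bound the robust loss from below by generating all sources from one experiment. The agent can bound it from above by decomposing her problem.

**Definition 3.** A *cover* is a finite family $(G_1,\dots,G_p)$ of nonzero loss functions with $\sum_iG_i\ge L$. Its *cost* at $P_1,\dots,P_m$ is $\sum_i\min_jG_i(P_j)$.

Covers are the weak decompositions of de Oliveira, Ishii, and Lin [2021] that lose nothing when the state is known. By Lemma 2, a family is a cover as soon as $\sum_iG_i\ge1$ on $E$. Let $K(P)=\sum_yK(P(y|\cdot))$, a Minkowski sum.

**Proposition 1.** *For every $t\in\bigcap_jK(P_j)$ and every cover $(G_1,\dots,G_p)$,*

$$\sum_rt_r\ \le\ W(P_1,\dots,P_m)\ \le\ \sum_i\min_jG_i(P_j).$$

*The upper bound is guaranteed by a strategy that consults one best source for each $G_i$.*

*Proof.* Let $w=\mathbf 1-\sum_rt_rr\ge0$, and let $Q$ be the experiment with signals $t_rr$ and $w_\theta e_\theta$, omitting zero vectors. For each $j$ we can write

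$$P_j(y|\cdot)=\sum_rt^y_r\,r+w^y,\qquad t^y,w^y\ge0,\quad\sum_yt^y=t,\quad\sum_yw^y=w.$$

Send signal $r$ to $y$ with probability $t_r^y/t_r$, and signal $\theta$ to $y$ with probability $w^y_\theta/w_\theta$. This garbles $Q$ into $P_j$. Applying the $m$ garblings independently gives a member of $\mathcal P(P_1,\dots,P_m)$ that is a garbling of $Q$. Against it, every strategy loses at least $L(Q)=\sum_rt_r$.

For the upper bound, let $j(i)$ minimize $G_i(P_j)$. Given $\mathbf y$, let $c_i$ be a linear form of $G_i$ that is optimal at the signal $y_{j(i)}$, and let $c=\sum_ic_i$. Then $c\cdot x\ge L(x)$ for all $x\geq0$. By the minimax theorem, some mixed action has a loss vector that is at most $c$ in every state. Playing this action loses at most $\sum_iG_i(P_{j(i)})$ in expectation, under any joint experiment. □

## 5 Basic Decompositions

### 5.1 An Example

**Example 1.** For the physician, let state 1 be the bacterium and let $L(x)=\min\{x_1,x_2+x_3\}$. Up to relabeling, this is Example 3 of de Oliveira, Ishii, and Lin [2021]. The extremal beliefs are $r=(1,1,0)$ and $r'=(1,0,1)$, and her two plans are the covers $(L)$ and $(g_r,g_{r'})$.

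With one uninformative source, the two covers cost 1 and 2. If instead one source reveals whether the state is 2 and another reveals whether it is 3, they cost 1 and 0. So neither cover is always the better one. We will see that no third cover is ever needed.

### 5.2 Indecomposable Problems

**Definition 4.** A nonzero loss function is *indecomposable* if all its summands are multiples of it.

Each $g_r$ is indecomposable, by Lemma 1(b). A *cell* of $F$ is a set $\{x\ge0:F(x)=c\cdot x\}$ with nonempty interior, where $c$ is one of the forms defining $F$. It is the region in which one action is optimal.

**Lemma 3.** *Let $F$ be a nonzero loss function.*

*(a) The union of the cells of $F$ is $\mathbb R^\Theta_+$. Each cell is the convex cone generated by the extremal beliefs of $F$ and the unit vectors that it contains.*

*(b) $F$ is indecomposable if and only if every loss function that is linear on each cell of $F$ is a multiple of $F$.*

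*(c) $F$ is a finite sum of indecomposable loss functions.*

*(d) Up to scale, $\mathcal C$ has finitely many indecomposable members.*

*Proof.* See Appendix A.3. □

Let $\mathcal F$ contain one representative of each indecomposable member of $\mathcal C$ up to scale, including the $g_r$. By Lemmas 1(b) and 3(c), every member of $\mathcal C$ is a nonnegative combination of members of $\mathcal F$.

### 5.3 The Canonical Menu

The *contact set* of a cover $(F_1,\dots,F_k)$ is $S=\{r\in E:\sum_iF_i(r)=1\}$. It contains the extremal beliefs at which solving the subproblems separately sacrifices nothing.

**Definition 5.** A cover $(F_1,\dots,F_k)$ with contact set $S$ is a *basic decomposition* if

- (B1) each $F_i$ is indecomposable;
- (B2) $E(F_i)\subseteq S$ for each $i$;
- (B3) the vectors $F_1|_S,\dots,F_k|_S$ are linearly independent.

The *menu* $\mathcal M$ is the set of basic decompositions, disregarding the order of components.

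The definition makes no reference to the sources.

**Theorem 1.** *For every finite decision problem with $L\ne0$, the menu $\mathcal M$ is finite and the following hold.*

1. *For every nonempty collection of sources,*
$$W(P_1,\dots,P_m)=\min_{(F_1,\dots,F_k)\in\mathcal M}\ \sum_{i=1}^k\min_jF_i(P_j).$$
*The strategy that Proposition 1 builds from a minimizer is robustly optimal.*

2. *For every $(F_1,\dots,F_k)\in\mathcal M$ there are $k$ sources such that every proper subcollection has a strictly lower value. At these sources, every cover of cost $W$ consists of multiples of the $F_i$, and the multiples of each $F_i$ add up to $F_i$.*

3. *$s(A,u)=\max\{k:(F_1,\dots,F_k)\in\mathcal M\}\le N$.*

*Proof.* The components of a basic decomposition are multiples of distinct members of $\mathcal F$. Given these members and $S$, (B3) determines the multiples. So $\mathcal M$ is finite.

*Step 1: a linear program for $W$.* Suppose $t\ge0$ satisfies $F|_E\cdot t\le F(P)$ for all $F\in\mathcal F$. We claim that $t\in K(P)$. For $f\ge0$, write $L_f=\sum_F\beta_FF$ with $\beta\ge0$. Since $f\le L_f|_E$,

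$$f\cdot t\le\sum_F\beta_FF(P)=L_f(P)=\max_{t'\in K(P)}f\cdot t'.$$

The polytope $K(P)\subseteq\mathbb R^E_+$ is closed under lowering coordinates to zero. Passing to positive parts, the inequality $f\cdot t\le\max_{t'\in K(P)}f\cdot t'$ therefore holds for all $f\in\mathbb R^E$. The claim follows by separation.

Let $b_F=\min_jF(P_j)$, and consider the program

$$\min_{\lambda\in\mathbb R^{\mathcal F}_+}\ \sum_F\lambda_Fb_F\quad\text{subject to}\quad\sum_F\lambda_FF(r)\ge1\ \text{ for all }r\in E.\tag{1}$$

It is feasible because $L\in\mathcal C$. Each feasible $\lambda$ gives a cover whose cost is the objective. The dual maximizes $\sum_rt_r$ over $t\ge0$ with $F|_E\cdot t\le b_F$ for all $F$, and by the claim every such $t$ lies in $\bigcap_jK(P_j)$. Strong duality and Proposition 1 show that the value of (1) is $W$.

*Step 2: some solution is basic.* Among the solutions of (1), minimize $\tau(\lambda)=\sum_F\sum_{r\in E}\lambda_FF(r)$. The minimizers form a nonempty face of the feasible polyhedron, so we can choose $\lambda$ to be a vertex. The nonzero functions $\lambda_FF$ form a cover satisfying (B1). They satisfy (B3), because a linear dependence on the contact set would let us move $\lambda$ feasibly in two opposite directions.

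Suppose (B2) fails, so that $\lambda_F>0$ and some $r\in E(F)$ is outside the contact set. Obtain $f$ from $F|_E$ by lowering its $r$th coordinate by a small $\varepsilon>0$. By Lemma 2, $L_f\le F$ and $L_f|_E=f$. Write $L_f=\sum_{G\in\mathcal F}\beta_GG$ with $\beta\geq0$, and replace $\lambda_FF$ by $\lambda_F\sum_G\beta_GG$. The new point is feasible, because the constraint at $r$ was slack and the others are unchanged. If $P_j$ is a best source for $F$, then

$$\sum_G\beta_Gb_G\le L_f(P_j)\le F(P_j)=b_F,$$

so the new point also solves (1). But it lowers $\tau$ by $\lambda_F\varepsilon$, a contradiction. Together with Proposition 1, this proves part 1.

*Step 3: sources that single out a given item.* Fix $(F_1,\dots,F_k)\in\mathcal M$ with contact set $S$, and let $Z=S\cup\{e_\theta:\theta\in\Theta\}$. Choose $\eta>0$ with $\eta\sum_{z\in Z}z\le\mathbf 1$ and $\eta|S|<L(\mathbf 1)$. Let $\kappa_i(z)\ge1$ be the number of cells of $F_i$ that contain $z$. For each cell $D$ of $F_i$, source $P_i$ has the signal

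$$x_{i,D}=\eta\sum_{z\in Z\cap D}\frac{z}{\kappa_i(z)}.\tag{2}$$

These signals add up to $\eta\sum_{z\in Z}z$, and we complete $P_i$ with multiples of unit vectors. Thus $P_i$ pools the beliefs that call for the same action in subproblem $i$.

For any loss function $G$, superadditivity gives

$$G(P_i)\ge\eta\sum_{r\in S}G(r).\tag{3}$$

We claim that equality holds if and only if $G$ is a multiple of $F_i$. Multiples of $F_i$ give equality, since they are linear on each $D$. Conversely, equality makes each split (2) neutral for $G$. Take a form $c$ of $G$ that is optimal at $x_{i,D}$. Since $c\cdot z\ge G(z)$, neutrality forces $c\cdot z=G(z)$ for all $z\in Z\cap D$. By superadditivity, $G(x)=c\cdot x$ on the cone generated by $Z\cap D$. This cone is $D$, by (B2) and Lemma 3(a). The claim now follows from (B1) and Lemma 3(b).

By (3), every cover costs at least $\eta|S|$ at $P_1,\dots,P_k$. Assign each component to a best source. The cost equals $\eta|S|$ exactly when the components add up to 1 on $S$ and each component assigned to $P_i$ is a multiple of $F_i$. By (B3), the components assigned to $P_i$ must then add up to $F_i$. In particular, every source is used.

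The cover $(F_1,\dots,F_k)$ costs $\eta|S|$, so $W(P_1,\dots,P_k)=\eta|S|$. At a proper nonempty subcollection every cover costs more, so $W>\eta|S|$ by part 1. The empty collection has loss $L(\mathbf 1)>\eta|S|$. This proves part 2.

*Step 4: the source number.* By part 1 and Proposition 1, the best sources for the components of an optimal item attain the value of the whole collection. Part 2 gives the matching lower bound. Finally, (B3) gives $k\le|S|\le N$. □

In Example 1, using as much of $r$ as possible and then as much of $r'$ as possible is optimal for both $L$ and $g_r$. Hence $L_{(\alpha+\beta,\alpha)}=\alpha L+\beta g_r$ for $\alpha,\beta\geq 0$, and symmetrically for $r'$. Since $L\ne g_r+g_{r'}$, we get $\mathcal F=\{L,g_r,g_{r'}\}$, and the menu consists of the physician's two plans. For all sources,

$$W=\min\Big\{\min_jL(P_j),\ \min_jg_r(P_j)+\min_jg_{r'}(P_j)\Big\}.$$

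The next example shows that Theorem 1 can give a strictly better bound than $N$.

**Example 2.** With four states and five actions, let

$$L(x)=\min\big\{x_2+x_3,\ x_4+\min_\theta x_\theta\big\}.$$

Then $N=3$, but two sources always suffice: $s(A,u)=2$. Composing $k$ copies on disjoint sets of states gives $N=3k$ and $s(A,u)=2k$. Appendix A.4 verifies these claims.

## 6 Problems with a Single Decomposition

We now ask when the two-state theorems hold unchanged. The key fact is that every member of $\mathcal F$ appears somewhere on the menu.

**Lemma 4.** *If $G$ is a loss function with $E(G)=E$, then $G|_E$ is in the interior of the convex cone generated by $\{F|_E:F\in\mathcal F\}$. Consequently, each $F\in\mathcal F$ has a multiple that is a component of a basic decomposition with contact set $E$.*

*Proof.* By Lemma 2(b), $f=G|_E$ satisfies $L_{f^{-r}}(r)<f_r$ for all $r$. These inequalities persist for all nearby $f$. By Lemma 2(a), each such $f$ equals $L_f|_E$, so it lies in the cone.

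Taking $G=L$, the vector $\mathbf 1-\varepsilon F|_E$ lies in the cone for small $\varepsilon>0$. Hence the polytope $\{\lambda\ge0:\sum_{H\in\mathcal F}\lambda_HH|_E=\mathbf 1\}$ has a point with $\lambda_F>0$, and so a vertex with $\lambda_F>0$. That vertex gives a basic decomposition. □

**Theorem 2.** *Consider a finite decision problem with $L\neq0$.*

1. *$V(P_1,\dots,P_m)=\max_jV(P_j)$ for all nonempty collections of sources if and only if $L$ is an exclusion problem.*

2. *The following are equivalent.*

   *(i) There are decision problems $(A_1,u_1),\dots,(A_p,u_p)$ such that, for all nonempty collections of sources,*
   $$V(P_1,\dots,P_m)=\sum_i\max_jV(P_j;(A_i,u_i)).$$

   *(ii) The menu has exactly one item.*

   *(iii) $L=\sum_{r\in E}c_rg_r$ with all $c_r>0$, and no $r\in E$ is extremal for $L-c_rg_r$.*

*Proof.* See Appendix A.5. □

Condition (iii) says that the problem is a composition of exclusion problems, and that each extremal belief disappears when its own component is removed. With two states it always holds, because a concave piecewise linear function that vanishes at the ends of an interval is a sum of tent functions, one for each kink. We thus recover Theorems 1 and 2 of de Oliveira, Ishii, and Lin [2021]. With more states, the condition requires ties.

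**Corollary 1.** *Suppose $d\ge3$, each state has a unique best action, and no action is dominant. Then no single decomposition gives the robust value for all sources.*

*Proof.* Here $L$ is linear near each $e_\theta$. Under (iii), so is each summand $g_r$. Since $d\geq3$, we can choose $\theta$ so that the support of $r$ has at least two states other than $\theta$. Near $e_\theta$, $g_r$ is then a minimum of at least two rescaled coordinates, which is not linear. □

## 7 The Worst Case over Decision Problems

We first give a sufficient condition for $s(A,u)=N$. Let $Z=E\cup\{e_\theta:\theta\in\Theta\}$. Two distinct cells $D,D'$ of $L$ are *linked* if $Z\cap D\cap D'$ spans a hyperplane, and still does after any one of its points is removed.

**Lemma 5.** *Suppose the cells of $L$ can be ordered so that the first two are linked and each later cell is linked to two earlier ones. Then $s(A,u)=N$.*

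*Proof.* See Appendix A.6. □

The proof uses one subproblem for each $r\in E$, obtained from $L$ by deleting the vertex at $r$. The links ensure that each of these subproblems is indecomposable.

**Theorem 3.** *For all $d\ge2$ and $n\ge2$, the largest source number of a decision problem with $d$ states and $n$ actions is*

$$\binom{n+\lfloor d/2\rfloor}{n}+\binom{n+\lfloor (d-1)/2\rfloor}{n}-d-1.$$

(The formula also gives the correct value, zero, for $n=1$.)

*Proof.* Let $p=n+d$, and let $M$ be the sum of the two binomial coefficients. We use two standard facts (McMullen [1970]; Ziegler [1995], Chapters 0 and 8).

- A $d$-polytope with at most $p$ facets has at most $M$ vertices.
- The polar of the cyclic $d$-polytope with $p$ vertices is a simple polytope with $M$ vertices and facets $Q_1,\dots,Q_p$. The facets indexed by $I$ have a common point whenever some nonzero polynomial of degree at most $d$ is nonnegative on $\{1,\dots,p\}$ and vanishes on $I$.

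*Upper bound.* Write $u_a=u(\cdot,a)$ and $v(x)=\max_au_a\cdot x$. Suppose $v(x)>0$ for all nonzero $x\ge0$. This can be arranged by adding a constant to $u$, which does not change $L$. Then

$$Q=\{x\ge0:u_a\cdot x\le1\text{ for all }a\in A\}\tag{4}$$

is a $d$-polytope with at most $p$ facets, and its nonzero vertices satisfy $v=1$.

Since $L+v$ is linear, a split is neutral exactly when $v$ is additive over it. Let $v(x)=1$. A neutral split expresses $x$ as a convex combination of the points $x_i/v(x_i)\in Q$. So if $x$ is a vertex, all pieces are multiples of $x$. If $x$ is not a vertex, it is the midpoint of two distinct points of $Q$. Both have $v=1$, so they give a neutral split into non-proportional pieces. Thus the nonzero vertices of $Q$ are the points of $Z$, up to scale, and

$$N=\#\{\text{vertices of }Q\}-d-1.\tag{5}$$

Hence $s(A,u)\le N\le M-d-1$.

*Lower bound for $d\in\{2,3\}$.* Here $M-d-1=(d-1)(n-1)$. Let

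$$L(x)=\sum_{i=1}^{n-1}\min\{ix_1,\ x_2+\dots+x_d\},$$

which has $n$ linear pieces. For $1\le i\le n-1$ and $\theta\ge2$, the belief $e_1+ie_\theta$ is a kink of $L$ on a coordinate plane, so it is extremal. The functions $\min\{ix_1,x_\theta\}$ are multiples of the corresponding exclusion problems. They form a cover whose sum equals $L$ at these beliefs. Their matrix of values at these beliefs is block diagonal, with blocks $(\min\{i,i'\})_{i,i'}$ of determinant 1. So they form a basic decomposition with $(d-1)(n-1)$ components.

*Lower bound for $d\ge4$.* Let $Q$ be the polar of the cyclic polytope, and put

$$\Theta=\{2,3\}\cup\{n+3,\dots,p\},\qquad A=\{1\}\cup\{4,\dots,n+2\}.$$

The polynomial $(\xi-2)(\xi-3)\prod_{i=n+3}^p(i-\xi)$ shows that the $d$ facets indexed by $\Theta$ meet in a vertex. Use the slacks of these facets as coordinates. The other facets miss that vertex, so $Q$ takes the form (4). This defines a problem with $n$ actions, and $v>0$ away from the origin because $Q$ is bounded. By (5), $N=M-d-1$. The cells of $L$ are the cones over the facets $Q_a$, $a\in A$.

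Two actions $a,b$ have linked cells if at least $d$ other facets meet $Q_a\cap Q_b$. Indeed, this face is then a simple $(d-2)$-polytope with at least $d$ facets, so it is not a simplex. If removing a vertex lowered the affine dimension of its vertex set, the face would be a pyramid. The apex would be adjacent to all other vertices, and simplicity would make the face a simplex. Since the face lies in $\{u_a\cdot x=1\}$, its vertices span a linear hyperplane even after one is removed.

We apply this test to two kinds of pairs.

- For $\{a,a+1\}$ with $4\le a\le n+1$, the polynomial $(\xi-a)(\xi-a-1)(\xi-k)^2$ shows that all $p-2\ge d$ other facets $Q_k$ meet $Q_a\cap Q_{a+1}$.
- For $\{1,a\}$ with $4\le a\le n+2$ and $d\ge5$, the polynomial $(\xi-1)(\xi-a)^2(\xi-k)^2$ does the same. If $d=4$, the four distinct indices $k=2,\,p,\,a-1,\,a+1$ work. Use $(\xi-1)(\xi-2)(\xi-a)^2$ for $k=2$, $(\xi-1)(p-\xi)(\xi-a)^2$ for $k=p$, and $(\xi-1)(\xi-a)(\xi-k)$ for $k=a\pm1$.

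The order $1,4,5,\dots,n+2$ therefore satisfies Lemma 5, and $s(A,u)=M-d-1$. □

## 8 Discussion

The gap in Example 2 comes from the values of $L$ at its extremal beliefs, and cannot be seen from the beliefs alone. For $f$ near $\mathbf 1$, the problem $L_f$ has the same extremal beliefs as $L$, and takes the values $f$ on them. If $f$ avoids the finitely many proper subspaces spanned by vectors $F|_E$ with $F\in\mathcal F$, then Lemma 4 gives $L_f$ a basic decomposition with $N$ components. So $N$ is the best bound that depends only on $E$. We do not know how small $s(A,u)/N$ can be.

Our results concern exact optimality. The loss from dropping one of the sources in Theorem 1 is positive, but we give no lower bound on its size. The menu is finite but may be large, and we make no claim that it can be listed efficiently.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* (a) If $F(x)=0$, splitting $x$ into multiples of unit vectors is neutral. This settles the case $F=0$. Otherwise the polyhedron $\Pi=\{x\ge0:F(x)\ge1\}$ is the convex hull of its vertices plus $\mathbb R^\Theta_+$. A vertex $r$ has $F(r)=1$, and so has at least two positive coordinates.

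Consider a neutral split $r=\sum_ix_i$ of a vertex. If $F(x_i)=0$, then $r\pm x_i\in\Pi$, so $x_i=0$. The other pieces express $r$ as a convex combination of the points $x_i/F(x_i)\in\Pi$, so they are multiples of $r$. Hence every vertex is extremal.

If $F(x)>0$, then $x/F(x)$ is a convex combination of vertices plus a nonnegative vector. This gives a neutral split of $x$ into multiples of vertices and unit vectors. It follows that there are no other extremal beliefs.

(b) Both $G$ and $F-G$ are superadditive, so a split that is neutral for $F$ is neutral for $G$. □

### A.2 Proof of Lemma 2

*Proof.* (a) By linear programming duality, $L_f$ is a minimum of finitely many linear forms. Also $K(e_\theta)=\{0\}$, so $L_f$ is a loss function. Clearly $L_f(r)\ge\max\{f_r,L_{f^{-r}}(r)\}$. For the reverse inequality, any $t\in K(r)$ has $t_r\le1$ and $t^{-r}\in K((1-t_r)r)$, so

$$f\cdot t\le t_rf_r+(1-t_r)L_{f^{-r}}(r).$$

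If $G$ is a loss function with $G|_E\ge f$, then $G(x)\ge\sum_rt_rG(r)\ge f\cdot t$ for all $t\in K(x)$. Hence $G\ge L_f$. For $G=L_f$ and an optimal $t$, these inequalities are equalities. So every $x$ has a neutral split into multiples of points of $E$ and unit vectors, and $L_f\in\mathcal C$.

(b) We have $F\ge L_f$ by (a), and $F\le L_f$ by Lemma 1(a). In particular $L_{f^{-r}}(r)\le f_r$. Equality means that $r$ has a neutral split into multiples of other points of $E$ and unit vectors. This is impossible if $r\in E(F)$, and it holds by Lemma 1(a) if $r\notin E(F)$. □

### A.3 Proof of Lemma 3

*Proof.* (a) The cells are closed and finitely many, and their union is dense, so the union is $\mathbb R^\Theta_+$. Let $x$ lie in a cell $D$ with form $c$, and take the split $x=\sum_ix_i$ of Lemma 1(a). Then $\sum_ic\cdot x_i=F(x)=\sum_iF(x_i)$, while $c\cdot x_i\ge F(x_i)$. So every $x_i$ lies in $D$.

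(b) Let $\mathcal V$ be the finite-dimensional space of functions $G$ that vanish at the unit vectors and agree on each cell $D$ of $F$ with a linear form $c_D(G)$. A function $G\in\mathcal V$ is a loss function if and only if

$$c_D(G)\cdot z\ge G(z)\quad\text{for all cells }D\text{ and all }z\in\big(E(F)\cup\{e_\theta\}_\theta\big)\setminus D.\tag{6}$$

Necessity follows from concavity. For sufficiency, (a) writes any $x$ as a nonnegative combination of extremal beliefs and unit vectors from a single cell. So (6) gives $G(x)=\min_Dc_D(G)\cdot x$.

The loss functions in $\mathcal V$ thus form a polyhedral cone $T$. It is pointed because its members are nonnegative. Since $F$ satisfies (6) strictly, $F-\varepsilon G\in T$ for any $G\in T$ and small $\varepsilon>0$. So every member of $T$ has a positive multiple that is a summand of $F$. Conversely, every summand of $F$ lies in $T$. This proves (b).

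(c) Write $F$ as a sum of generators of extreme rays of $T$. The summands of such a generator lie in $T$, so they are multiples of it.

(d) By (a), members of $\mathcal C$ have only finitely many possible systems of cells. By (b), indecomposable loss functions with the same cells are proportional. □

### A.4 Verification of Example 2

Let $r_1=(0,1,0,1)$, $r_2=(0,0,1,1)$, and $r_3=(1,1,1,1)$. We leave $r_3$ unscaled. Consider five loss functions.

| Function | Values at $(r_1,r_2,r_3)$ |
|---|---|
| $g_1=\min\{x_2,x_4\}$ | $(1,0,1)$ |
| $g_2=\min\{x_3,x_4\}$ | $(0,1,1)$ |
| $g_3=\min_\theta x_\theta$ | $(0,0,1)$ |
| $h=\min\{x_2+x_3,x_4\}$ | $(1,1,1)$ |
| $L$ | $(1,1,2)$ |

The inequality $\sum_it_ir_i\le x$ reads

$$t_3\le x_1,\qquad t_1+t_3\le x_2,\qquad t_2+t_3\le x_3,\qquad t_1+t_2+t_3\le x_4.$$

Evaluating all functions at $x$, put

$$t=(g_1-g_3,\ L-g_1-g_3,\ g_3),\qquad t'=(g_1+h-L,\ h-g_1,\ L-h).$$

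Both vectors are nonnegative and satisfy the four constraints, because

$$g_3\le g_1\le h\le L,\qquad g_2\le h,\qquad g_1+g_3\le L\le\min\{g_1+g_2,\ h+g_3\}.$$

Completed with unit vectors, $t$ gives a split of $x$ that is neutral for $L,g_1,g_3$, and $t'$ gives one that is neutral for $L,g_1,h$. In particular $E\subseteq\{r_1,r_2,r_3\}$. All three points are extremal by Lemma 1(a), since splits that use only the other two points and unit vectors are worth at most $0$, $0$, and $1$, respectively. So $N=3$.

The same splits show that nonnegative combinations of $(L,g_1,g_3)$, and of $(L,g_1,h)$, belong to $\mathcal C$. By symmetry, this also holds with $g_2$ in place of $g_1$. By monotonicity, the values of any $F\in\mathcal C$ satisfy $0\le f_1\le f_3$ and $0\le f_2\le f_3$. This is the cone over a square with corners $g_3,g_1,h,g_2$ and center $L/2$, and it is the union of the cones of our four triples. So $F$ agrees with one of these combinations on $E$, hence everywhere. Every member of $\mathcal F$ is therefore a multiple of one of the five functions.

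A basic decomposition with three components would write $(1,1,2)$ as a strictly positive combination of three independent vectors from the table. But any three of them include $L$, the pair $g_1,g_2$, or the pair $g_3,h$, and each of these already adds up to $(1,1,2)$. This contradicts independence. Since $(g_1,g_2)$ is basic, $s(A,u)=2$.

Now compose $k$ copies on disjoint blocks of states. Splitting a vector into its blocks is neutral, so $N=3k$. Each coordinate of the action matters in only one block, and Nature chooses the correlation state by state. The robust loss is therefore the sum of the $k$ robust losses, and $2k$ sources suffice. The $k$ copies of $(g_1,g_2)$ together form a basic decomposition, so $s(A,u)=2k$. □

### A.5 Proof of Theorem 2

*Proof.* *Part 1.* The stated property is $s(A,u)\le1$, and $L$ is an exclusion problem exactly when $N=1$. If $N=1$, apply Theorem 1. If $N\ge2$, Lemma 4 gives a basic decomposition with contact set $E$ that contains a multiple of some $g_r$. If this were its only component, it would agree with $L$ on $E$, hence everywhere, and $N$ would be 1. So $s(A,u)\ge2$.

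*Part 2, (i) implies (ii).* Let $G_i$ be the nonzero loss functions of the problems in (i). A fully revealing source shows that the full-information payoffs on the two sides agree. Hence $W=\sum_i\min_jG_i(P_j)$ for all sources. A single source made of a signal $\varepsilon x$ and multiples of unit vectors then gives $L(x)=\sum_iG_i(x)$. So $(G_i)$ is a cover whose cost is always $W$. By part 2 of Theorem 1, every basic decomposition is obtained by merging the proportional $G_i$, so there is only one.

*(ii) implies (i).* Apply part 1 of Theorem 1, adding a one-action problem to match the full-information payoff.

*(ii) implies (iii).* By the preceding two paragraphs, the components of the unique item add up to $L$ everywhere. By Lemma 4, the item has contact set $E$ and contains a multiple of every member of $\mathcal F$. It has at most $N$ components, and $\mathcal F$ contains the $N$ functions $g_r$. Hence $\mathcal F=\{g_r:r\in E\}$, the vectors $g_r|_E$ form a basis, and $L=\sum_rc_rg_r$ with all $c_r>0$.

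Suppose $r$ is extremal for $G=L-c_rg_r$. Then $E(G)=E$ by Lemma 1(b). Lemma 4 puts $G|_E$ in the interior of the cone generated by this basis, although one of its coordinates in the basis is zero. This is a contradiction.

*(iii) implies (ii).* The extremal beliefs of $L-c_rg_r$ lie in $E\setminus\{r\}$. By Lemma 1(a), there are $a_{rq}\ge0$ with $\sum_{q\ne r}a_{rq}\,q\le r$ such that the functional

$$\varphi_r(F)=F(r)-\sum_{q\ne r}a_{rq}F(q)$$

vanishes at $L-c_rg_r$. This functional is nonnegative on all loss functions, so $\varphi_r(g_q)=0$ for $q\ne r$. Since $r$ is extremal for $L$,

$$c_r\varphi_r(g_r)=\varphi_r(L)=1-\sum_{q\neq r}a_{rq}>0 .$$

Thus the $g_r|_E$ form a basis of $\mathbb R^E$, in which any $F\in\mathcal C$ has the nonnegative coordinates $\varphi_r(F)/\varphi_r(g_r)$. The corresponding combination of the $g_r$ is a summand of a multiple of $L$. So it lies in $\mathcal C$ and equals $F$ everywhere. Hence $\mathcal F=\{g_r:r\in E\}$.

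A basic decomposition therefore has the form $(\alpha_rg_r)_{r\in B}$ for some $B\subseteq E$. Let $\psi=\sum_{r\in B}\alpha_rg_r-L$ on $E$. Then $\psi\ge0$, and $\psi=0$ on $B$ by (B2). For $r\notin B$ we have $\varphi_r(\psi)=-\varphi_r(L)<0$, so

$$\psi(r)<\sum_{q\neq r}a_{rq}\psi(q)\le\max_E\psi .$$

The maximum of $\psi$ is thus attained in $B$, and $\psi=0$. By independence, $B=E$ and $\alpha_r=c_r$ for all $r$. □

### A.6 Proof of Lemma 5

*Proof.* The case $N=1$ follows from Theorem 1, so let $N\ge2$. For $r\in E$, put $F_r=L_{\mathbf 1^{-r}}$. By Lemma 2, $F_r\le L$, $F_r=1$ on $E\setminus\{r\}$, and $F_r(r)=1-\varepsilon_r$ with $\varepsilon_r\in(0,1]$. Moreover $E(F_r)\subseteq E\setminus\{r\}$.

Let $\kappa=\sum_r1/\varepsilon_r>1$. Then

$$\sum_r\frac{F_r}{(\kappa-1)\varepsilon_r}=1\quad\text{on }E,$$

so these $N$ functions form a cover with contact set $E$. They are independent on $E$. Indeed, suppose $\sum_r\alpha_rF_r|_E=0$ and let $\bar\alpha=\sum_r\alpha_r$. Then $\alpha_r=\bar\alpha/\varepsilon_r$ for every $r$. Summing gives $\bar\alpha=\kappa\bar\alpha$, so $\alpha=0$. By Theorem 1, it remains to show that each $F_r$ is indecomposable.

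Let $G$ be a summand of $F_r$. For a cell $D$ of $L$ with form $\ell_D$, let $Z_D=(Z\cap D)\setminus\{r\}$. We have $F_r(x)\le\ell_D\cdot x$, with equality on $Z_D$. By superadditivity, equality holds on the cone generated by $Z_D$. Hence $G$ agrees on that cone with some linear form $c_D$.

If $D$ and $D'$ are linked, then $c_D-c_{D'}$ and $\ell_D-\ell_{D'}\neq0$ both vanish on the hyperplane spanned by $Z_D\cap Z_{D'}$. So the first is a multiple of the second. In particular, there are a scalar $\gamma$ and a vector $c$ such that

$$c_D=\gamma\ell_D+c\tag{7}$$

for the first two cells.

Suppose $D$ is linked to two earlier cells $D',D''$ that satisfy (7). Then $c_D-\gamma\ell_D-c$ is a multiple of both $\ell_D-\ell_{D'}$ and $\ell_D-\ell_{D''}$. The three forms are not collinear, since otherwise the middle one would be optimal only within a hyperplane. So (7) holds for $D$, and by induction for all cells.

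It follows that $G(z)=\gamma L(z)+c\cdot z$ on $Z\setminus\{r\}$. Evaluating at the unit vectors gives $c=0$. Thus $\gamma\geq 0$, and $G$ agrees with $\gamma F_r$ on $E\setminus\{r\}$. This set contains the extremal beliefs of both functions, so $G=\gamma F_r$. □
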